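\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eapp}{\epsilon_{\mathrm{app}}}
\newcommand{\ebias}{\epsilon_{\mathrm{bias}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{sp}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
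\newtheorem{remark}{Remark}

\title{Order-Optimal Regret and Minimax Sample Complexity\\ for Arbitrary Policy Classes in Average Reward MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study average reward Markov Decision Processes (MDPs) with general policy parametrization, learned from a single trajectory. The known $\tO(\sqrt T)$ regret bounds of policy gradient methods in this setting assume Fisher non-degeneracy and a small compatible approximation error. We remove both assumptions. If the policies mix and their stationary distributions cover the one-step transitions, then for every $\rho>0$ we obtain regret $(1+\rho)T\eapp+\tO(\sqrt{dT})$. Here $d$ is the log-size of the class and $\eapp$ is the suboptimality of its \emph{best} member. The bound is independent of the number of states, and it can be attained without knowing the mixing time. We also determine the minimax sample complexity of finding a policy within $\epsilon$ of the best in the class. For $A$ actions, mixing time $\tau$ and coverage coefficient $C$, it is
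\[
\frac{d}{\epsilon^2}\,\min\Big\{C\Big(1+\frac{\eapp}{\epsilon}\Big),\ \frac1\epsilon\Big\}^{\tau\log_2A},
\]
up to logarithms and factors depending only on $\tau$ and $A$. The lower bound also shows that $\sqrt T$ regret is impossible if coverage is dropped or if $\rho=0$.
\end{abstract}

\section{INTRODUCTION}

Many applications of Reinforcement Learning (RL), such as routing, scheduling and inventory control, run without resets and are judged by their long-run average reward. Their state spaces are usually too large for tables. A common remedy is general policy parametrization: the learner searches over a class $\{\pi_\theta\}$, for example a neural network, and hopes to pay for the size of the class instead of the number of states.

\citet{bai2024} gave the first regret bound for policy gradient in this setting, and \citet{ganesh2025a} improved it to $T\sqrt{\ebias}+\tO(\sqrt T)$. Both assume that the Fisher matrix is uniformly positive definite. The quantity $\ebias$ measures how well the score of \emph{every} policy in the class represents that policy's advantage function, so it can be large even if the class contains an optimal policy. Moreover, \citet{naskar2026} recently proved that these assumptions, imposed on the whole parameter space, make every policy in the class $\sqrt{\ebias}$-optimal. The regret bound is then already met by the initial policy.

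One would like to assume only that the class contains a good policy, as in supervised learning and contextual bandits. This leads to the following question.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\emph{Suppose that all we know about a policy class is that it contains a near-optimal policy. When is $\tO(\sqrt T)$ regret possible, independently of the number of states, and what is the best rate otherwise?}
\end{minipage}}
\end{center}

We show that mixing and a coverage condition suffice for $\tO(\sqrt T)$ regret. Coverage is implied by the finite hitting time assumed in the works above, but its coefficient can stay bounded as the state space grows. We also find the minimax sample complexity as a function of the coverage coefficient and the misspecification. Our guarantees are statistical. The algorithms optimize over the class or sample from it, and we do not claim polynomial running time.

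\subsection{Related Works}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Algorithm} & \textbf{Linear term} & \textbf{Remaining regret} & \textbf{Fisher condition}\\ \hline
\citet{bai2024} & $T\sqrt{\ebias}$ & $\tO(T^{3/4})$ & Yes\\ \hline
\citet{ganesh2025a} & $T\sqrt{\ebias}$ & $\tO(\sqrt T)$ & Yes\\ \hline
\citet{azar2013} & $T\eapp$ & $\tO(\sqrt{e^dT})$ & No\\ \hline\hline
Theorems \ref{thm:regret} and \ref{thm:free} & $(1+\rho)T\eapp$ & $\tO(\sqrt{dT})$ & No\\ \hline\hline
Lower bound, Corollary \ref{cor:lower}(a) & $\eapp=0$ & $\Omega(\sqrt{dT})$ & No\\ \hline
Lower bound, Corollary \ref{cor:lower}(c) & $T\eapp$ & $\tilde\Omega(T^{(p+1)/(p+2)})$ & No\\ \hline
\end{tabular}
\caption{Regret with general policy classes in average reward MDPs. Here $d$ is the log-size of the class and $p=\tau\log_2A$. Dependence on $A$, $\rho$ and the mixing, hitting and coverage parameters is suppressed. The first two bounds grow with the hitting time, which is at least the number of states.}
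\end{table}

\textbf{Parametrized Policies with Average Reward:} The actor-critic method of \citet{ganesh2025b} converges at rate $\tO(T^{-1/2})$ without knowing the mixing time, and \citet{ganesh2025c} obtain $\tO(\sqrt T)$ regret in unichain MDPs. Both rely on approximation conditions for the actor and the critic. \citet{naskar2026} replace the Fisher condition and $\ebias$ by a conditioning requirement and a one-sided compatibility requirement, still imposed at every policy the method may visit. These methods use cheap gradient updates, unlike ours. \citet{azar2013} compete with a finite set of policies without such conditions, but their regret is polynomial in the size of the set.

\textbf{Policy Search without Completeness:} Classical policy search \citep{kakade2002,bagnell2003} needs a class that is approximately closed under greedy improvement. Compatible approximation \citep{agarwal2021} plays the same role for natural gradients. Without such a condition, importance sampling learns any class in an episodic problem at a cost exponential in the horizon \citep{kearns1999}, and this is unavoidable in general \citep{krishnamurthy2016,jia2023}. Exploratory resets do not remove the difficulty \citep{krishnamurthy2025}. The closest work is \citet{li2026}, who studies such resets under policy realizability and one-step coverage, and finds a cost exponential in the square root of the horizon. These episodic upper bounds do not give our result: the horizon needed for accuracy $\epsilon$ grows like $\tau\log(1/\epsilon)$, and a stationary optimal policy need not be optimal for the truncated problem. For value functions, \citet{xie2021} show that realizability and a similar coverage condition suffice.

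\textbf{Multi-Step Methods:} Multi-step policy improvement is studied by \citet{efroni2018}. \citet{deweese2026} use multi-step gradients to escape local optima of restricted classes, with an error that decays exponentially in the number of steps. \citet{hu2023} show that truncated importance sampling is rate-optimal for evaluating one policy in a mixing partially observed MDP. Their exponent has the same form as ours in the case without coverage.

\subsection{Technical Novelty and Contributions}

\textbf{Technical Novelty:} We use exponential weights with implicit exploration \citep{auer2002,neu2015} and hide latent states behind a random decoder \citep{sekhari2021}. The new ingredients are the following.
\begin{itemize}
\item \textbf{A comparison with relative error.} We compare two policies by following one for $h$ or $h+1$ steps and then handing over to the other. The bias of this comparison is proportional to the \emph{suboptimality} of the two policies (Theorem \ref{thm:relative}). In a realizable class, the number of importance-weighted steps therefore need not grow with the target accuracy.
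\item \textbf{Frequent switching without resets.} Our regret algorithm changes policy a nearly linear number of times. We show that the cost of a switch is also proportional to suboptimality, so it can be absorbed into the regret itself.
\item \textbf{One hard instance for all regimes.} We build a hidden countdown whose rewards cancel exactly until the learner has acted correctly $h$ times in a row. Its starting distribution trades coverage against misspecification at the same rate as the upper bound.
\end{itemize}

\textbf{Key Contributions:}
\begin{itemize}
\item We prove $\tO(\sqrt{dT})$ regret, up to $(1+\rho)T\eapp$, for every policy class under mixing and coverage (Theorem \ref{thm:regret}).
\item We attain the same order with no knowledge of the mixing time or the coverage coefficient, and with no critic (Theorem \ref{thm:free}). Parameter-free algorithms were posed as an open direction by \citet{ganesh2025a}.
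\item We prove matching upper and lower bounds on the sample complexity, including the exact exponent $\tau\log_2A$ (Theorems \ref{thm:pac} and \ref{thm:lower}).
\end{itemize}

\section{SETUP}

The MDP has a finite state space $\cS$ of arbitrary size $S$, an action space $\cA$ of size $A\ge2$, a reward function $r:\cS\times\cA\to[0,1]$ and an unknown transition kernel $P$. The learner observes one trajectory from an arbitrary initial distribution. For $g:\cS\to\mathbb R$, write $Pg(s,a)=\sum_{s'}P(s'|s,a)g(s')$. The span of a function is $\spn(g)=\max g-\min g$.

The learner is given a class of stationary policies $\{\pi_\theta\}_{\theta\in\Theta}$. Let $P_\theta$ and $r_\theta$ be the transition matrix and the reward vector of $\pi_\theta$.

\begin{assumption}[Mixing]\label{as:mix}
There is $\tau\ge1$ such that, with $\beta=2^{-1/\tau}$,
\[
\|P_\theta^t(s,\cdot)-P_\theta^t(s',\cdot)\|_{\mathrm{TV}}\le2\beta^t\qquad\text{for all }\theta\in\Theta,\ s,s'\in\cS,\ t\ge0.
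\]
\end{assumption}

By submultiplicativity, this holds with $\tau$ equal to the usual mixing time $t_{\mathrm{mix}}$ of the class. Each $\pi_\theta$ has a unique stationary distribution $\mu_\theta$, an average reward $J(\theta)=\ip{\mu_\theta}{r_\theta}$ and a value function $V^\theta=\sum_{t\ge0}(P_\theta^tr_\theta-J(\theta))$. By Lemma \ref{lem:span},
\begin{equation}\label{eq:poisson}
(I-P_\theta)V^\theta=r_\theta-J(\theta),\qquad\spn(V^\theta)\le4\tau.
\end{equation}

Let $J^*$ be the largest average reward over all policies and initial states. By linear programming duality \citep{puterman1994}, there is $V^*:\cS\to\mathbb R$ with
\begin{equation}\label{eq:gap}
\Delta(s,a):=J^*+V^*(s)-r(s,a)-PV^*(s,a)\ge0\qquad\text{for all }s,a.
\end{equation}
The regret, the suboptimality of $\theta$ and the approximation error of the class are
\[
\Reg_T=\sum_{t=0}^{T-1}\big(J^*-r(s_t,a_t)\big),\qquad f(\theta)=J^*-J(\theta),\qquad\eapp=\inf_{\theta\in\Theta}f(\theta).
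\]
The class is \emph{realizable} if $\eapp=0$. The regret against the best policy in the class is $\Reg_T-T\eapp$.

We state the results for finite $\Theta$ with $\log|\Theta|\le d$ and $d\ge1$, and let $\theta^\circ$ minimize $f$. Continuous parametrizations reduce to this case. Suppose that $\theta$ ranges over a ball of radius $R_0$ in $\mathbb R^{d_0}$ and that $\|\nabla_\theta\log\pi_\theta(a|s)\|\le G$. Passing to a net gives $d\le d_0\log(1+2GR_0T)$ and increases $T\eapp$ by at most $3\tau$ (Lemma \ref{lem:net}).

Throughout, $\tO$ hides logarithmic factors, and
\[
p=\tau\log_2A\ge1.
\]

\section{PROPOSED ALGORITHMS}

We give two algorithms. Algorithm \ref{alg:pi} is a form of policy iteration and attains the optimal sample complexity. Algorithm \ref{alg:ew} maintains a distribution over parameters and attains $\tO(\sqrt T)$ regret. Both collect data with Algorithm \ref{alg:probe}, which continues from the current state.

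\begin{algorithm}[ht]
\caption{Probe$(\pi,\theta')$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE \textbf{Input:} policy $\pi$, parameter $\theta'$, lookahead $h\ge1$, window $N\ge1$, length $H\ge h+N$
\STATE Draw $\xi$ uniformly from $\{0,1\}$
\FOR{$t=0,\dots,H-1$}
\STATE Draw $a_t$ from $\pi(\cdot|s_t)$ if $t<h+\xi$, and from $\pi_{\theta'}(\cdot|s_t)$ otherwise
\ENDFOR
\STATE \textbf{return} $\omega=(\theta',\xi,s_0,a_0,\dots,s_{H-1},a_{H-1})$
\end{algorithmic}
\end{algorithm}

\textbf{Lookahead Advantage Estimation:} For a probe $\omega$, let
\[
R(\omega)=\sum_{t=h}^{h+N-1}r(s_t,a_t),\qquad w_\theta(\omega)=\prod_{t<h+\xi}\pi_\theta(a_t|s_t),\qquad M=A^{h+1}.
\]
The \emph{lookahead advantage} of $\theta$ over $\theta'$ from the state $s$ is
\begin{equation}\label{eq:D}
D_s(\theta,\theta')=\E[R\mid\xi=1]-\E[R\mid\xi=0],
\end{equation}
where the expectations are under Probe$(\pi_\theta,\theta')$ with $s_0=s$. It is the $N$-step advantage of one more action from $\pi_\theta$, at a state reached by $h$ steps of $\pi_\theta$. With $h=0$, it would be the one-step quantity used by policy gradient methods.

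\textbf{Lookahead Policy Iteration (Algorithm \ref{alg:pi}):} Each phase estimates the lookahead advantage of all parameters over the current one and moves to the maximizer. Only $\mathcal O(\log(1/\epsilon))$ maximizations are needed.

\begin{algorithm}[ht]
\caption{Lookahead Policy Iteration}\label{alg:pi}
\begin{algorithmic}[1]
\STATE \textbf{Input:} any $\theta_0\in\Theta$, number of phases $I$, batch size $n$, and $h$, $N$, $H=h+N$
\FOR{$i=1,\dots,I$}
\STATE Collect $\omega_1,\dots,\omega_n$ by successive calls of Probe$(\text{uniform policy},\theta_{i-1})$
\STATE Let $\theta_i$ maximize $\displaystyle\hat D_i(\theta)=\frac2n\sum_{j=1}^n(2\xi_j-1)A^{h+\xi_j}w_\theta(\omega_j)R(\omega_j)$
\ENDFOR
\STATE \textbf{return} $\theta_I$
\end{algorithmic}
\end{algorithm}

\textbf{Lookahead Exponential Weights (Algorithm \ref{alg:ew}):} Uniform actions are too costly for $\sqrt T$ regret. Algorithm \ref{alg:ew} instead draws both policies of a probe from its current distribution. As this distribution improves, exploration gets cheaper and the comparison gets more accurate. The algorithm begins with one arbitrary action, runs $K=\lfloor(T-1)/H\rfloor$ epochs, and acts arbitrarily in any remaining steps.

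\begin{algorithm}[ht]
\caption{Lookahead Exponential Weights}\label{alg:ew}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of epochs $K$, confidence parameter $\iota$, and $h,N,H$
\STATE Let $q_1$ be uniform on $\Theta$ and $\eta=\sqrt{(d+\iota)/(MK)}$
\FOR{$k=1,\dots,K$}
\STATE Draw $\theta_k,\theta_k'$ independently from $q_k$, and let $\omega_k=\text{Probe}(\pi_{\theta_k},\theta_k')$
\STATE Let $\ell(\omega_k)=R(\omega_k)/N$ if $\xi_k=0$, and $\ell(\omega_k)=1-R(\omega_k)/N$ if $\xi_k=1$
\STATE With $\bar w_k=\sum_\theta q_k(\theta)w_\theta(\omega_k)$, update
\[
\hat\ell_k(\theta)=\frac{w_\theta(\omega_k)\,\ell(\omega_k)}{\bar w_k+\eta},\qquad q_{k+1}(\theta)\propto q_k(\theta)e^{-\eta\hat\ell_k(\theta)}
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Parameter-Free Version:} Let $T\ge4$ and a failure probability $\delta$ be given. Create one copy for every triple $(h,N,H)$ such that $h\le\log_2T$, the numbers $N$ and $H$ are powers of two, and $h+N\le H\le\sqrt T$. A copy runs the epochs of Algorithm \ref{alg:ew} with $K=1,2,4,\dots$ in succession, using $\iota=\log(4T/\delta)$. After one arbitrary action, repeatedly select a copy that maximizes the index
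\begin{equation}\label{eq:index}
\frac{\text{total reward of the copy}+\sqrt{dT}}{\text{number of steps taken by the copy}},
\end{equation}
and give it a \emph{turn} of $\lceil\sqrt T/H\rceil$ epochs. An unused copy has index $+\infty$. This rule is in the spirit of regret balancing \citep{abbasi2020}, and it needs no confidence interval that depends on $\tau$.

\section{MAIN RESULTS}

We need one more assumption.

\begin{assumption}[Coverage]\label{as:cov}
There is $C\ge1$ such that $P(s'|s,a)\le C\mu_\theta(s')$ for all $s,a,s'$ and $\theta\in\Theta$.
\end{assumption}

We write $C=\infty$ when no coverage is assumed.

\begin{remark}
This is the one-step coverage condition of \citet{munos2008}, with the stationary distributions as reference measures. It holds with $C$ equal to the hitting time $t_{\mathrm{hit}}=\sup_{\theta,s}1/\mu_\theta(s)$ of \citet{ganesh2025a}. However, $t_{\mathrm{hit}}\ge S$, and our interest is in $C\ll S$. For example, if all transition probabilities lie in $[c/S,c'/S]$ with $c>0$, both assumptions hold for every policy class, with $C=c'/c$ and $\tau=1/c$.
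\end{remark}

\begin{remark}
Under the assumptions of \citet{ganesh2025a}, every nonempty set of parameters has $\eapp\le\sqrt{\ebias}$ \citep[Corollary 3.6]{naskar2026}. We assume nothing about Fisher matrices, advantage functions or the landscape of $J$.
\end{remark}

For an accuracy $\epsilon\in(0,1)$ and a bound $\alpha\ge0$ on the approximation error, define
\begin{equation}\label{eq:Lambda}
\Lambda=\min\big\{C(1+\alpha/\epsilon),\ 1/\epsilon\big\}.
\end{equation}

\begin{theorem}[Sample complexity of Algorithm \ref{alg:pi}]\label{thm:pac}
Let Assumptions \ref{as:mix} and \ref{as:cov} hold, with $C=\infty$ allowed, and let $\eapp\le\alpha$. Set
\begin{gather*}
h=\lceil\tau\log_2(512\tau\Lambda)\rceil,\qquad N=\lceil\tau\log_2(256\tau/\epsilon)\rceil,\\
I=\lceil\log(3/\epsilon)\rceil,\qquad n=\lceil3000N^2M(d+\log(2I/\delta))/\epsilon^2\rceil.
\end{gather*}
Then $J(\theta_I)\ge\max_\theta J(\theta)-\epsilon$ with probability at least $1-\delta$, and the number of steps is
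\[
\tO\Big(A^2\tau^3(512\tau\Lambda)^p\,\frac d{\epsilon^2}\Big).
\]
\end{theorem}

Take $C=\infty$, $\epsilon=(d/T)^{1/(p+3)}$ and $\delta=1/T$, and follow $\pi_{\theta_I}$ once it is found. For fixed $\tau$ and $A$, this gives expected regret $T\eapp+\tO(d^{1/(p+3)}T^{(p+2)/(p+3)})$ under mixing alone. With coverage, we obtain the optimal order.

\begin{definition}\label{def:adm}
For $\rho\in(0,1]$, a triple $(h,N,H)$ is \emph{admissible} if
\[
\beta^h\le\frac{\rho}{512\tau C},\qquad\beta^N\le\frac1{16\tau T},\qquad H\ge\max\Big\{h+N,\ \frac{40\tau C}\rho\Big\}.
\]
\end{definition}

\begin{theorem}[Regret of Algorithm \ref{alg:ew}]\label{thm:regret}
Let Assumptions \ref{as:mix} and \ref{as:cov} hold with $C<\infty$, and let $\rho\in(0,1]$. Run Algorithm \ref{alg:ew} with the smallest admissible triple and $\iota=\log(4/\delta)$. With probability at least $1-\delta$,
\[
\Reg_T\le(1+\rho)T\eapp+\tO\Big(A\tau\Big(\frac{512\tau C}\rho\Big)^{(p+1)/2}\sqrt{dT}\Big).
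\]
\end{theorem}

\begin{theorem}[Parameter-free regret]\label{thm:free}
Let Assumptions \ref{as:mix} and \ref{as:cov} hold with $C<\infty$. The parameter-free version uses only $T$, $\delta$ and the policy class. For every $\rho\in(0,1]$, with probability at least $1-\delta$,
\[
\Reg_T\le(1+\rho)T\eapp+\tO\Big(A^2\tau^2\Big(\frac{512\tau C}\rho\Big)^{p+1}\sqrt{dT}\Big).
\]
\end{theorem}

These bounds are polynomials in $C$ whose degree grows with the mixing time. The next theorem shows that this is necessary, and that Theorem \ref{thm:pac} is sharp in $d$, $\epsilon$, $C$ and $\alpha$ at once.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $A\ge2$ and $\tau\ge1$. There are $c_0,c_1>0$, depending only on $A$ and $\tau$, with the following property. Let $\epsilon\in(0,1)$, $\alpha\ge0$, $C\in[1,\infty]$ and an integer $m$ satisfy $\Lambda\ge c_0$, $C\ge c_0\log\Lambda$ and $m\ge c_0\log^2\Lambda$. Put
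\[
d=m\log A,\qquad T_0=\frac{c_1}{(\log\Lambda)^{p+2}}\cdot\frac{d\,\Lambda^p}{\epsilon^2}.
\]
There is a finite family of ergodic MDPs with common states, actions, rewards and policy class, with $\log|\Theta|=d$. Every member satisfies Assumptions \ref{as:mix} and \ref{as:cov} and has $\eapp\le\alpha$. For every algorithm and every $T\le T_0$:
\begin{enumerate}
\item[(a)] some member has $\E[\Reg_T]\ge T\eapp+3\epsilon T$;
\item[(b)] if the algorithm outputs a stationary policy $\hat\pi$ after $T$ steps, in the class or not, then on some member its average reward $J^{\hat\pi}$ satisfies $\E[\max_\theta J(\theta)-J^{\hat\pi}]\ge2\epsilon$.
\end{enumerate}
\end{theorem}

The hard class assigns one action to each of $m$ groups of states. The proof applies unchanged to the softmax class with one logit per group and action, which has bounded and Lipschitz scores.

\begin{corollary}\label{cor:lower}
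Fix $A$ and $\tau$. The following hold for every algorithm and all large $T$.
\begin{enumerate}
\item[(a)] For fixed large $C$ and $d=m\log A$ with $m\ge c_0\log^2C$, some realizable instance has $\E[\Reg_T]=\Omega\big(C^{p/2}(\log C)^{-(p+2)/2}\sqrt{dT}\big)$.
\item[(b)] Without coverage, some realizable instance with $d=\mathcal O(\log^2T)$ has $\E[\Reg_T]=\tilde\Omega(T^{(p+1)/(p+2)})$.
\item[(c)] Some instance with $C=\mathcal O(\log T)$ and $d=\mathcal O(\log^2T)$ has $\E[\Reg_T]-T\eapp=\tilde\Omega(T^{(p+1)/(p+2)})$.
\end{enumerate}
\end{corollary}

Thus Theorem \ref{thm:regret} is order-optimal in $d$ and $T$, its coverage assumption cannot be dropped, and its factor $1+\rho$ cannot be replaced by $1$. The proofs are outlined in Appendix \ref{app:outline}.

\subsection{Properties of the Lookahead Advantage}

Two near-optimal policies may take different actions in most states. Under coverage, their action-value functions are nevertheless close up to a constant. Write $\Delta_\theta(s)=\sum_a\pi_\theta(a|s)\Delta(s,a)$.

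\begin{lemma}\label{lem:close}
Let Assumptions \ref{as:mix} and \ref{as:cov} hold with $C<\infty$. For every $\theta\in\Theta$, we have $\ip{\mu_\theta}{\Delta_\theta}=f(\theta)$, and
\begin{enumerate}
\item[(a)] $0\le P\Delta_\theta\le Cf(\theta)$, and $\spn(P_\theta^t\Delta_\theta)\le2\beta^{t-1}Cf(\theta)$ for $t\ge1$;
\item[(b)] $\spn\big(P(V^*-V^\theta)\big)\le5\tau Cf(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:poisson} and \eqref{eq:gap},
\begin{equation}\label{eq:gap-poisson}
\Delta_\theta-f(\theta)=(I-P_\theta)(V^*-V^\theta).
\end{equation}
Averaging over $\mu_\theta$ gives $\ip{\mu_\theta}{\Delta_\theta}=f(\theta)$. Since $\Delta_\theta\ge0$, coverage gives $0\le P\Delta_\theta\le Cf(\theta)$. Hence $\spn(P_\theta\Delta_\theta)\le Cf(\theta)$, and Lemma \ref{lem:span} completes (a).

By \eqref{eq:gap-poisson}, $V^*-V^\theta$ differs by a constant from $\sum_{t\ge0}(P_\theta^t\Delta_\theta-f(\theta))$. Apply $P$, which does not increase spans. By (a), the term $t=0$ then has span at most $Cf(\theta)$, and the other terms have total span at most $4\tau Cf(\theta)$.
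\end{proof}

\begin{theorem}[Relative error of the lookahead advantage]\label{thm:relative}
Under Assumptions \ref{as:mix} and \ref{as:cov}, for all $s\in\cS$ and $\theta,\theta'\in\Theta$,
\[
\big|D_s(\theta,\theta')-\big(J(\theta)-J(\theta')\big)\big|\le32\tau\beta^h\min\big\{1,\ C(f(\theta)+f(\theta'))\big\}+16\tau\beta^N.
\]
If $C=\infty$, the minimum is read as $1$.
\end{theorem}

\begin{proof}
Let $V_n=\sum_{t<n}P_{\theta'}^tr_{\theta'}$. By \eqref{eq:D},
\[
D_s(\theta,\theta')=\big[P_\theta^h(r_\theta+P_\theta V_{N-1}-V_N)\big](s).
\]
By \eqref{eq:poisson}, $V_n=nJ(\theta')+V^{\theta'}-P_{\theta'}^nV^{\theta'}$ and $r_\theta=J(\theta)+(I-P_\theta)V^\theta$. With $g=V^{\theta'}-V^\theta$, this gives
\[
r_\theta+P_\theta V_{N-1}-V_N=J(\theta)-J(\theta')+(P_\theta-I)g+(P_{\theta'}-P_\theta)P_{\theta'}^{N-1}V^{\theta'}.
\]
Recall that $\beta\ge1/2$. The last term is at most $\spn(P_{\theta'}^{N-1}V^{\theta'})\le16\tau\beta^N$ in absolute value. For the middle term,
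\[
\|P_\theta^h(P_\theta-I)g\|_\infty=\|(P_\theta-I)P_\theta^hg\|_\infty\le\spn(P_\theta^hg)\le2\beta^{h-1}\spn(P_\theta g)\le4\beta^h\spn(Pg).
\]
Finally, $\spn(Pg)\le8\tau$ by \eqref{eq:poisson}, and $\spn(Pg)\le5\tau C(f(\theta)+f(\theta'))$ by Lemma \ref{lem:close}(b).
\end{proof}

\section{CONCLUSION}

In an average reward MDP with mixing and coverage, a policy class that contains an optimal policy can be learned with $\tO(\sqrt{dT})$ regret. No Fisher condition, compatible approximation, critic or knowledge of the mixing time is needed. The minimax sample complexity is $d\Lambda^p/\epsilon^2$, up to logarithms and factors depending on $\tau$ and $A$.

Two questions remain. First, our regret bounds do not match in every parameter. The power of $C$ lies between $p/2$ and $(p+1)/2$, and without coverage the power of $T$ lies between $(p+1)/(p+2)$ and $(p+2)/(p+3)$. Second, Algorithm \ref{alg:ew} stores a weight for every policy. It would be useful to obtain its regret using only an offline maximizer, as in Algorithm \ref{alg:pi}.

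\appendix

\section{Proof Outline}\label{app:outline}

Theorem \ref{thm:pac} follows from Theorem \ref{thm:relative}, which makes each phase of Algorithm \ref{alg:pi} contract the excess suboptimality (Appendix \ref{app:pac}).

For the regret bounds, we analyze a run of $K\le T$ epochs of Algorithm \ref{alg:ew} in which other actions may be inserted between epochs. We require that the first epoch is preceded by an action, and that the decision to start an epoch is made before its first state is seen. Let $\cF_k$ be the history up to and including the last action before epoch $k$. Define
\[
\ell_k(\theta)=\E[\ell(\omega_k)\mid\cF_k,\theta_k=\theta],\qquad\cB=\sqrt{MK(d+\iota)}.
\]
The first lemma is the argument of \citet{neu2015}, with action sequences in place of actions.

\begin{lemma}\label{lem:ix}
With probability at least $1-3e^{-\iota}$, for all $n\le K$,
\[
\sum_{k\le n}\big(\ip{q_k}{\ell_k}-\ell_k(\theta^\circ)\big)\le6\cB.
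\]
\end{lemma}

The second lemma converts this into a bound on the actual regret. Let $Y_k$ be the sum of $J^*-r(s_t,a_t)$ over epoch $k$. Let $\sigma_n$ be the number of uninterrupted stretches formed by the first $n$ epochs.

\begin{lemma}\label{lem:run}
Let Assumptions \ref{as:mix} and \ref{as:cov} hold, and let $(h,N,H)$ be admissible. With probability at least $1-4e^{-\iota}$, for all $n\le K$,
\[
\sum_{k\le n}Y_k\le(1+\rho)nH\eapp+24HN\cB+H\sigma_n.
\]
\end{lemma}

Theorems \ref{thm:regret} and \ref{thm:free} follow in Appendix \ref{app:regret}. Appendix \ref{app:lower} proves the lower bound in three steps. We construct the MDPs, show that their rewards carry a signal only after $h$ consecutive correct actions, and bound the probability of such a sequence for any adaptive learner.

\section{Proof of Theorem \ref{thm:pac}}\label{app:pac}

Fix a phase $i$ and a parameter $\theta$. Condition on the history up to the first state $s$ of probe $j$. The factor $A^{h+\xi_j}w_\theta(\omega_j)$ is the likelihood ratio of Probe$(\pi_\theta,\theta_{i-1})$ with respect to the probe that is run. It has mean $1$ and is at most $M$. Hence the term
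\[
2(2\xi_j-1)A^{h+\xi_j}w_\theta(\omega_j)R(\omega_j)
\]
has conditional mean $D_s(\theta,\theta_{i-1})$, absolute value at most $2NM$, and conditional second moment at most $4N^2M$.

By Lemma \ref{lem:standard}(a), $\hat D_i(\theta)$ is within $\epsilon/16$ of the average of these means, except with probability at most $2\exp(-n(\epsilon/16)^2/(11N^2M))\le\delta e^{-d}/I$. Take a union bound over $i$ and $\theta$. Since $16\tau\beta^N\le\epsilon/16$, Theorem \ref{thm:relative} gives
\[
\big|\hat D_i(\theta)-J(\theta)+J(\theta_{i-1})\big|\le\frac\epsilon8+\mathrm{err}_i(\theta),\qquad\mathrm{err}_i(\theta):=32\tau\beta^h\min\{1,C(f(\theta)+f(\theta_{i-1}))\}.
\]
Let $x_i=f(\theta_i)-\eapp\in[0,1]$. Since $\hat D_i(\theta_i)\ge\hat D_i(\theta^\circ)$,
\[
x_i\le\epsilon/4+\mathrm{err}_i(\theta_i)+\mathrm{err}_i(\theta^\circ).
\]
Our choice of $h$ gives $32\tau\beta^h\le1/(16\Lambda)$. If $\Lambda=1/\epsilon$, then $x_i\le3\epsilon/8$ for every $i\ge1$.

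Otherwise, $\lambda:=32\tau C\beta^h\le\epsilon/(16(\epsilon+\alpha))$, and
\[
x_i\le\frac\epsilon4+\lambda(4\eapp+x_i+2x_{i-1})\le\frac\epsilon2+\frac{x_i}{16}+\frac{x_{i-1}}8.
\]
Thus $x_i\le\frac8{15}\epsilon+\frac2{15}x_{i-1}$, and $x_I\le\frac8{13}\epsilon+(2/15)^I\le\epsilon$.

The number of steps is $In(h+N)$, and $M=A^{h+1}\le A^2(512\tau\Lambda)^p$. \qed

\section{Proof of Lemma \ref{lem:ix}}

Given $\cF_k$ and $\theta_k=\theta$, the probability of a probe $\omega$ factors as $Q_k(\omega)w_\theta(\omega)$, where $Q_k$ does not depend on $\theta$. Replacing $\pi_\theta$ by the uniform policy shows that $\sum_\omega Q_k(\omega)A^{-h-\xi}=1$. Hence $\sum_\omega Q_k(\omega)\le M$. Given only $\cF_k$, the probability of $\omega$ is $Q_k(\omega)\sum_\theta q_k(\theta)w_\theta(\omega)$.

Let $X_k=\eta/(\bar w_k+\eta)\in[0,1]$. By the previous paragraph, $\E[X_k\mid\cF_k]\le\eta M$. Since $w_\theta$ and $\ell$ take values in $[0,1]$,
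\[
\ip{q_k}{\hat\ell_k}\ge\ell(\omega_k)-X_k,\qquad\eta\ip{q_k}{\hat\ell_k^2}\le X_k.
\]
Lemma \ref{lem:standard}(d) therefore gives, for every $n$,
\begin{equation}\label{eq:hedge}
\sum_{k\le n}\ell(\omega_k)\le\sum_{k\le n}\hat\ell_k(\theta^\circ)+\frac d\eta+\frac32\sum_{k\le n}X_k.
\end{equation}
We bound the three sums. Each bound holds for all $n\le K$, except with probability $e^{-\iota}$.

First, let $z=\eta w_{\theta^\circ}(\omega_k)\ell(\omega_k)/\bar w_k$. Then $\eta\hat\ell_k(\theta^\circ)\le z/(1+z)\le\log(1+z)$ and $\E[z\mid\cF_k]\le\eta\ell_k(\theta^\circ)$. Hence $\E[e^{\eta\hat\ell_k(\theta^\circ)}\mid\cF_k]\le e^{\eta\ell_k(\theta^\circ)}$, and Lemma \ref{lem:standard}(c) gives
\[
\sum_{k\le n}\hat\ell_k(\theta^\circ)\le\sum_{k\le n}\ell_k(\theta^\circ)+\iota/\eta.
\]
Second, $\E[e^{X_k}\mid\cF_k]\le1+(e-1)\eta M$, so the same lemma gives $\sum_{k\le n}X_k\le(e-1)\eta MK+\iota$. Third, Lemma \ref{lem:standard}(b) gives
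\[
\sum_{k\le n}\ip{q_k}{\ell_k}\le\sum_{k\le n}\ell(\omega_k)+\sqrt{K\iota/2}.
\]
Substitute these in \eqref{eq:hedge} and use $(d+\iota)/\eta=\eta MK=\cB$. We obtain
\[
\sum_{k\le n}\big(\ip{q_k}{\ell_k}-\ell_k(\theta^\circ)\big)\le\cB+\tfrac32(e-1)\cB+\tfrac32\iota+\sqrt{K\iota/2}.
\]
If $\iota\le K$, the right side is at most $6\cB$. If $\iota>K$, the left side is at most $K\le\cB$. \qed

\section{Proof of Lemma \ref{lem:run}}

Write $\bar f_k=\ip{q_k}f$. By admissibility, $\lambda:=32\tau C\beta^h\le\rho/16$ and $16\tau\beta^N\le1/T$.

\textbf{Suboptimality of the sampled policies.} By the definition of the loss,
\[
\ell_k(\theta)=\frac12-\frac1{2N}\E\big[D_{s_0}(\theta,\theta_k')\mid\cF_k\big],
\]
where $s_0$ is the first state of the epoch. By Theorem \ref{thm:relative},
\begin{align*}
\E[D_{s_0}(\theta^\circ,\theta_k')\mid\cF_k]&\ge\bar f_k-\eapp-\lambda(\eapp+\bar f_k)-1/T,\\
\E[D_{s_0}(\theta_k,\theta_k')\mid\cF_k]&\le2\lambda\bar f_k+1/T.
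\end{align*}
The second line uses that $\theta_k$ and $\theta_k'$ have the same law. Subtracting gives
\[
(1-3\lambda)\bar f_k\le(1+\lambda)\eapp+2/T+2N\big(\ip{q_k}{\ell_k}-\ell_k(\theta^\circ)\big).
\]
We have $1-3\lambda\ge13/16$ and $(1+\lambda)/(1-3\lambda)\le1+\rho/3$. Also $n\le T$ and $N\cB\ge1$. On the event of Lemma \ref{lem:ix}, it follows that
\begin{equation}\label{eq:fsum}
\sum_{k\le n}\bar f_k\le(1+\rho/3)n\eapp+\tfrac{16}{13}\cdot14N\cB.
\end{equation}

\textbf{Cost of switching.} Suppose that $\pi_\theta$ is followed for $j$ steps from a state drawn from $P(\cdot|s,a)$. By Lemma \ref{lem:close}(a), the expected value of $\Delta$ at step $0$ is at most $Cf(\theta)$. For $t\ge1$, the function $P_\theta^t\Delta_\theta$ has $\mu_\theta$-mean $f(\theta)$, so the expected value of $\Delta$ at step $t$ is at most $f(\theta)+2\beta^{t-1}Cf(\theta)$. The total is at most $(j+5\tau C)f(\theta)$.

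An epoch consists of two such segments. Both parameters have law $q_k$ and are independent of $\xi_k$. Therefore
\begin{equation}\label{eq:epoch}
\E\Big[\sum_{t\in\text{epoch }k}\Delta(s_t,a_t)\ \Big|\ \cF_k\Big]\le(H+10\tau C)\bar f_k\le(1+\rho/4)H\bar f_k.
\end{equation}

\textbf{Passing to rewards.} Let $\Phi_k^{\mathrm{in}}$ be the value of $PV^*$ at the state-action pair just before epoch $k$. Let $\Phi_k^{\mathrm{out}}$ be its value at the last pair of the epoch. By \eqref{eq:gap}, the left side of \eqref{eq:epoch} equals $\E[Z_k\mid\cF_k]$, where
\[
Z_k=Y_k+\Phi_k^{\mathrm{in}}-\Phi_k^{\mathrm{out}}.
\]
By \eqref{eq:poisson} and Lemma \ref{lem:close}(b), $\spn(PV^*)\le4\tau+5\tau C\le H$. Given $\cF_k$, the variable $Z_k$ thus lies in an interval of length $2H$. By Lemma \ref{lem:standard}(b), except with probability $e^{-\iota}$, for all $n\le K$,
\[
\sum_{k\le n}Z_k\le(1+\rho/4)H\sum_{k\le n}\bar f_k+H\sqrt{2K\iota}.
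\]
The terms $\Phi_k^{\mathrm{out}}-\Phi_k^{\mathrm{in}}$ telescope within each stretch, so $\sum_{k\le n}Y_k\le\sum_{k\le n}Z_k+H\sigma_n$. The lemma follows from \eqref{eq:fsum}, because $(1+\rho/4)(1+\rho/3)\le1+\rho$ and $\frac54\cdot\frac{16}{13}\cdot14+\sqrt2\le24$. \qed

\section{Proof of Theorems \ref{thm:regret} and \ref{thm:free}}\label{app:regret}

Let $\Gamma=512\tau C/\rho$. The smallest admissible triple satisfies
\begin{equation}\label{eq:sizes}
M\le A^2\Gamma^p,\qquad N=\tO(\tau),\qquad H=\tO(\Gamma).
\end{equation}

\subsection{Proof of Theorem \ref{thm:regret}}

If $T\le H$, the regret is at most $T\le\sqrt{HT}$. Otherwise, apply Lemma \ref{lem:run} with $n=K$ and $\sigma_K=1$. At most $H$ steps lie outside the epochs. In both cases,
\[
\Reg_T\le(1+\rho)T\eapp+26N\sqrt{HM(d+\iota)T}.
\]
Now use \eqref{eq:sizes}. \qed

\subsection{Proof of Theorem \ref{thm:free}}

Take the smallest admissible triple in which $N$ and $H$ are powers of two. It still satisfies \eqref{eq:sizes}. Since $p\ge1$,
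\[
\Psi:=86N\sqrt{HM(1+\iota)}+H=\tO\big(A\tau\Gamma^{(p+1)/2}\big).
\]
It suffices to prove that
\begin{equation}\label{eq:free}
\Reg_T\le(1+\rho)T\eapp+\big(\Psi^2/4+3\log_2^3T\big)\sqrt{dT}+1.
\end{equation}
If $h>\log_2T$ or $H>\sqrt T$, then $\Psi^2/4\ge\sqrt T$ and \eqref{eq:free} is trivial. Otherwise, this triple belongs to one of the copies, which we call the good copy.

For the analysis, let the good copy complete any unfinished run after time $T$. By a union bound, Lemma \ref{lem:run} holds for all its runs with probability at least $1-\delta$. We work on this event.

Suppose that the good copy has taken $t\in[1,T]$ steps at the end of one of its turns. Every run it has started has $KH\le t$. The sum of $\sqrt{KH}$ over these runs is at most $3.5\sqrt t$, and their number is at most $1+\log_2(t/H)\le2\sqrt{t/H}$. It has had at most $t/\sqrt T\le\sqrt t$ turns. The total number of stretches is at most the number of runs plus the number of turns. Summing Lemma \ref{lem:run} over the runs shows that its total reward is at least
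\[
tv-\Psi\sqrt{dt},\qquad\text{where }v=J^*-(1+\rho)\eapp.
\]
At every selection, its index \eqref{eq:index} is therefore either infinite or at least
\[
v+\frac{\sqrt{dT}-\Psi\sqrt{dt}}t\ \ge\ v':=v-\frac{\Psi^2}4\sqrt{\frac dT}.
\]

Now consider any copy at the start of its last turn, when it has taken $t$ steps. It was selected, so its total reward is at least $tv'-\sqrt{dT}$. This also holds if $t=0$. A turn has at most $2\sqrt T$ steps, rewards are nonnegative, and $v'\le1$. If the copy takes $t'$ steps in all, its final reward is thus at least $t'v'-3\sqrt{dT}$. There are at most $\log_2^3T$ copies, and they take $T-1$ steps in total. Summing over them gives \eqref{eq:free}. \qed

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:lower}}\label{app:lower}

Notation introduced in this section is local to it. Let $\kappa=1-\beta$, so that $1/(2\tau)\le\kappa\le1/2$. Let $h$ be the largest integer with
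\begin{equation}\label{eq:h}
1024\tau^3(h+1)\beta^{-h}\le\Lambda.
\end{equation}
For $c_0$ large enough, $1\le h\le\tau\log_2\Lambda$, and the hypotheses of the theorem give
\begin{equation}\label{eq:large}
A^h\ge1920\tau,\qquad C\ge32\tau(h+1),\qquad n:=\lfloor m/(Ah^2)\rfloor\ge1.
\end{equation}
Since $A^h=\beta^{-hp}$ and $h$ is maximal,
\begin{equation}\label{eq:Ah}
A^h\ge\Big(\frac\Lambda{2048\tau^3(h+2)}\Big)^p.
\end{equation}

\subsection{Construction}

The latent states are $\mathcal Z=\{0,1,\dots,h,\bot\}$. The countdown map is $z^-=z-1$ for $1\le z\le h$, and $0^-=\bot^-=\bot$. Set
\[
v=\frac{8\epsilon}{\kappa^2},\qquad\alpha'=\min\{\alpha,v\beta^{-h}\},\qquad b_j=\alpha'+v(\beta^{-j}-\beta),\qquad B=2\sum_{j=0}^hb_j.
\]
Define a distribution $\nu$ on $\mathcal Z$ and two functions by
\begin{gather*}
\nu(j)=b_j/B\quad(0\le j\le h),\qquad\nu(\bot)=1/2,\\
U(z)=\beta v-\alpha'+B\,\one\{z=0\},\qquad\phi(z)=U(z)-\beta U(z^-).
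\end{gather*}
We have $B\le4(h+1)v\beta^{-h}$ and $|\beta v-\alpha'|\le v\beta^{-h}$. Using $v\le32\tau^2\epsilon$, \eqref{eq:h} and $\Lambda\le1/\epsilon$, we get
\begin{equation}\label{eq:phi}
|\phi|\le5(h+1)v\beta^{-h}\le1/2.
\end{equation}

Let $\nu_j$ be the law obtained by applying the countdown map $j$ times to $\nu$. Then $\nu_j(0)=\nu(j)$ for $j\le h$, and $\nu_j(0)=0$ for $j>h$. Hence $\ip{\nu_j}U=v\beta^{-j}$ for $j\le h$, and $\ip{\nu_j}U=\beta v-\alpha'$ for $j>h$. Since $\ip{\nu_j}\phi=\ip{\nu_j}U-\beta\ip{\nu_{j+1}}U$,
\begin{equation}\label{eq:silent}
\ip{\nu_j}\phi=0\quad\text{for }j<h,\qquad|\ip{\nu_j}\phi|\le2v\beta^{-h}\quad\text{for all }j.
\end{equation}

Let $L$ be a large multiple of $|\mathcal Z|$. A state is a triple $s=(x,y,o)\in[m]\times\{-1,1\}\times[L]$ consisting of a context, a sign and a tag. Its reward is $(1+y)/2$ under every action. The class is $\Theta=\cA^m$, where $\pi_\theta$ plays $\theta_x$.

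A member of the family is indexed by $u\in\cA^m$ and a decoder $\chi:[L]\to\mathcal Z$ whose fibers have equal size. The latent state of $s$ is $z=\chi(o)$. For an action $a$, let $g=\one\{a=u_x\}$. The next state $(x',y',o')$ is generated as follows.
\begin{itemize}
\item With probability $\kappa$, a \emph{reset} occurs. Then $z'\sim\nu$ and, independently, $y'$ has mean $g\phi(z)$.
\item Otherwise, $y'$ is an independent fair sign. In this case $z'=z^-$ if $g=1$, and $z'\sim\nu$ if $g=0$.
\item In both cases, $x'$ is independent and uniform on $[m]$, and $o'$ is uniform on $\chi^{-1}(z')$.
\end{itemize}
The initial state is generated in the same way from $z_0\sim\nu$ and a fair sign $y_0$.

\begin{lemma}\label{lem:valid}
Every member is ergodic, satisfies Assumptions \ref{as:mix} and \ref{as:cov}, and has $J(u)=1/2+4\epsilon$ and $\eapp\le\alpha$.
\end{lemma}

\begin{proof}
\emph{Coverage.} By \eqref{eq:phi}, for all $s,a$ and $s'=(x',y',o')$,
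\begin{equation}\label{eq:minor}
\frac{\kappa\,\nu(\chi(o'))}4\cdot\frac{|\mathcal Z|}{mL}\le P(s'|s,a)\le\frac{|\mathcal Z|}{mL}.
\end{equation}
So every policy is ergodic, and every stationary distribution obeys the same lower bound. The smallest value of $\nu$ is $b_0/B$. Coverage therefore holds with coefficient
\[
\frac{4B}{\kappa b_0}\le\frac{16(h+1)v\beta^{-h}}{\kappa(\alpha'+\kappa v)}.
\]
If $\alpha'=v\beta^{-h}$, this is at most $32\tau(h+1)\le C$. If $\alpha'=\alpha$, then $\kappa v\ge\epsilon$ shows that it is at most $1024\tau^3(h+1)\beta^{-h}/(1+\alpha/\epsilon)$, which is at most $C$ by \eqref{eq:h}.

\emph{Mixing.} Run two chains with the same reset times, under a policy that depends only on the context. At the first reset, give them the same context and latent state. They can then be made identical from the next step on. Their distance at time $t\ge1$ is thus at most $\beta^{t-1}\le2\beta^t$.

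\emph{Values.} Since $\ip\nu U=v$, every state and action satisfy
\[
\E[y'+\kappa U(z')]-\kappa U(z)=\kappa^2v+\kappa(1-g)\big(\beta v-U(z)\big).
\]
The right side equals $\kappa^2v=8\epsilon$ if $g=1$, and it is always at most $8\epsilon+\kappa\alpha'$. Averaging along a trajectory gives $J(u)=1/2+4\epsilon$ and $J^*\le J(u)+\kappa\alpha'/2$.
\end{proof}

\subsection{Hiding the Latent State}

Draw $u$ and $\chi$ independently and uniformly. Modify the process by drawing each tag uniformly from the \emph{unused} part of its fiber. Up to time $t$, the two processes can be coupled to agree except with probability $(t+1)^2|\mathcal Z|/L$.

In the modified process, condition on $u$, on the past including its latent states, and on the new latent state. The decoder is then uniform among those consistent with the used tags. By symmetry, the new tag is uniform on all unused tags. The tags can therefore be simulated by the learner. It remains to study a randomized learner that sees only contexts and signs.

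Let $\Prob_u$ be the law of this tag-free process for fixed $u$. Let $\cG_t$ be generated by the learner's random seed and $(x_i,y_i,a_i)_{i\le t}$. Define
\[
\bar y_t=\E_u[y_{t+1}\mid\cG_t],\qquad\cI_t=\{t\ge h\text{ and }a_i=u_{x_i}\text{ for }t-h\le i<t\},\qquad\gamma=4\kappa v.
\]
Then $\gamma\le64\tau\epsilon$, and $\gamma h\le1/2$ by \eqref{eq:phi}.

\begin{lemma}\label{lem:filter}
For every $u$ and $t$, we have $|\bar y_t|\le\gamma\one_{\cI_t}$.
\end{lemma}

\begin{proof}
We use induction on $t$. Let $j_t$ be the number of transitions since the latent state was last drawn from $\nu$. That draw affects no observation up to time $t$, because all later signs are fair. Given $\cG_t$ and $j_t=j$, the state $z_t$ therefore has law $\nu_j$. By \eqref{eq:silent},
\[
|\bar y_t|\le2\kappa v\beta^{-h}\,\Prob_u(j_t\ge h\mid\cG_t).
\]
The event $j_t\ge h$ means that $\cI_t$ holds and that the last $h$ transitions had no reset.

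Given $\cG_{t-h}$, these transitions have no reset with probability $\beta^h$, and the last $h$ signs then have likelihood $2^{-h}$. Without this conditioning, the signs have likelihood $\prod_{i=t-h}^{t-1}(1+y_{i+1}\bar y_i)/2$. Contexts and actions contribute the same factors in both cases. By Bayes' rule and the induction hypothesis,
\[
\Prob_u(j_t\ge h\mid\cG_t)\le\one_{\cI_t}\beta^h(1-\gamma)^{-h}\le2\beta^h\one_{\cI_t}.\qedhere
\]
\end{proof}

\subsection{Long Correct Sequences Are Rare}

Let $\bar\Prob$ be the joint law of a uniform $u$ and the tag-free process, with expectation $\bar\E$.

\begin{lemma}\label{lem:rare}
For every learner and every $t$, we have $\bar\Prob(\cI_t)\le A^{-h}(15+90\,t\gamma^2/n)$.
\end{lemma}

\begin{proof}
Let $\Prob_0$ be the law under which all signs are independent and fair, and $u$ is uniform and independent of the history. On $\cG_t\vee\sigma(u)$, the density of $\bar\Prob$ with respect to $\Prob_0$ is $\cL_t=\prod_{i<t}(1+y_{i+1}\bar y_i)$. Let
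\[
\cE_t=\{\cL_i\le e^n\text{ for all }i\le t\}.
\]

\emph{Step 1: $\bar\Prob(\cI_t\cap\cE_t)\le15A^{-h}$.} We may assume $t\ge h$. Let $\mathcal H$ consist of the seed, the history before time $t-h$, and $y_{t-h}$. Put $F=\Prob_0(\cI_t\mid\mathcal H,u)$.

To bound $\E_0[F^n]$, take $n$ conditionally independent continuations of $\mathcal H$ under $\Prob_0$, each of $h$ steps. Their $nh$ contexts are independent and uniform. Given the continuations, $u$ agrees with all their actions with probability at most $A^{-D}$, where $D$ is the number of distinct contexts. Reveal the contexts one at a time. Each contributes a factor $1/A$ to $A^{-D}$ unless it repeats an earlier one, which has conditional probability at most $nh/m\le1/(Ah)$. Hence
\[
\E_0[F^n]\le\Big(\frac1A+\frac1{Ah}\Big)^{nh}\le(eA^{-h})^n.
\]

Let $W=\cL_{t-h}\one_{\cE_{t-h}}$. It is determined by $(\mathcal H,u)$, and it satisfies $W\le e^n$ and $\E_0W\le1$. By Lemma \ref{lem:filter}, $\cL_t\le(1+\gamma)^h\cL_{t-h}\le2\cL_{t-h}$. H\"older's inequality gives
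\[
\bar\Prob(\cI_t\cap\cE_t)\le2\E_0[WF]\le2(\E_0W)^{1-1/n}\big(\E_0[WF^n]\big)^{1/n}\le2e^2A^{-h}\le15A^{-h}.
\]

\emph{Step 2: $\bar\Prob(\cE_t^c)\le90\,t\gamma^2A^{-h}/n$.} By Lemma \ref{lem:filter} and Step 1,
\[
Q:=\bar\E\sum_{i<t}\bar y_i^2\one_{\cE_i}\le15t\gamma^2A^{-h}.
\]
On $\cE_t^c$, consider the first time that the density exceeds $e^n$. Since $\log(1+x)\le x$,
\[
n<\sum_{i<t}y_{i+1}\bar y_i\one_{\cE_i}=\sum_{i<t}\bar y_i^2\one_{\cE_i}+\sum_{i<t}(y_{i+1}-\bar y_i)\bar y_i\one_{\cE_i}.
\]
Under $\bar\Prob$, the first sum on the right is nonnegative with mean $Q$. The second is a martingale with variance at most $Q$. One of them must exceed $n/2$. By the Markov and Chebyshev inequalities, $\bar\Prob(\cE_t^c)\le2Q/n+4Q/n^2\le6Q/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $T_1=nA^h/(5\cdot10^7\tau^3\epsilon^2)$. For $t\le T_1$, Lemma \ref{lem:rare} and \eqref{eq:large} give $\bar\Prob(\cI_t)\le1/(64\tau)$. Lemma \ref{lem:filter} then gives $\bar\E[y_{t+1}]\le\epsilon$. Choose $L$ so that $(T_1+1)^2|\mathcal Z|/L\le\epsilon/2$. Returning to the original process and averaging over $(u,\chi)$, every learner satisfies
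\begin{equation}\label{eq:low}
\E[r(s_t,a_t)]\le\tfrac12+\epsilon\qquad\text{for all }t\le T_1.
\end{equation}
By \eqref{eq:Ah}, $n\ge m/(2Ah^2)$ and $h\le\tau\log_2\Lambda$, we can choose $c_1$ so that $T_0\le T_1/2$.

For (a), Lemma \ref{lem:valid} gives $\max_\theta J(\theta)\ge1/2+4\epsilon$. By \eqref{eq:low}, the average of $\E[\Reg_T]-T\eapp$ over the family is at least $3\epsilon T$.

For (b), extend the learner by following $\hat\pi$ from time $T$ on. Let $t=T+\lceil4\tau\log(1/\epsilon)\rceil$. Since $1/\epsilon\ge c_0$, we have $t\le T_1$ for $c_0$ large enough. By \eqref{eq:minor}, every transition dominates $\kappa/2$ times one fixed distribution. Given the MDP and the history up to time $T$, the expected reward at time $t$ is therefore within $(1-\kappa/2)^{t-T}\le\epsilon$ of $J^{\hat\pi}$. By \eqref{eq:low}, the average of $\E[J^{\hat\pi}]$ over the family is at most $1/2+2\epsilon$. \qed

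\subsection{Proof of Corollary \ref{cor:lower}}

For (a), take $\alpha=0$ and $\epsilon^2=c_1dC^p/(T(\log C)^{p+2})$. For large $T$, we have $\Lambda=C$ and $T_0=T$.

For (b) and (c), take $\epsilon=T^{-1/(p+2)}/\log T$ and $m=\lceil c_0\log^2T\rceil$. Use $\alpha=0$ and $C=\infty$ in (b), and $\alpha=1$ and $C=c_0\log T$ in (c). For large $T$, both cases have $\Lambda=1/\epsilon\le T$ and $T_0\ge c_1dT\ge T$.

In all three cases, apply Theorem \ref{thm:lower}(a). \qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:span}
Under Assumption \ref{as:mix}, $\spn(P_\theta^tg)\le2\beta^t\spn(g)$ for every $g$, and $\sum_{t\ge0}2\beta^t\le4\tau$. The series $\sum_{t\ge0}(P_\theta^tg-\ip{\mu_\theta}g)$ converges and has span at most $4\tau\spn(g)$. Up to a constant, it is the only solution $V$ of $(I-P_\theta)V=g-\ip{\mu_\theta}g$.
\end{lemma}

\begin{proof}
For distributions $\nu,\nu'$, we have $|\ip{\nu-\nu'}g|\le\|\nu-\nu'\|_{\mathrm{TV}}\spn(g)$. This gives the first claim. The second follows from $1-2^{-x}\ge x/2$ on $[0,1]$. Each term of the series has $\mu_\theta$-mean zero, so its absolute value is at most its span. The series therefore converges, and it solves the equation by telescoping. The difference of two solutions is fixed by $P_\theta$, so its span is zero.
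\end{proof}

\begin{lemma}\label{lem:net}
Let $\theta$ range over a ball of radius $R_0$ in $\mathbb R^{d_0}$, on which Assumption \ref{as:mix} holds and $\|\nabla_\theta\log\pi_\theta(a|s)\|\le G$. Then $|J(\theta)-J(\theta')|\le3\tau G\|\theta-\theta'\|$. For every $\zeta>0$, some subset of at most $(1+2GR_0/\zeta)^{d_0}$ parameters, independent of the MDP, has approximation error at most $\eapp+3\tau\zeta$.
\end{lemma}

\begin{proof}
Integrating along the segment gives $\sum_a|\pi_\theta(a|s)-\pi_{\theta'}(a|s)|\le G\|\theta-\theta'\|$. By \eqref{eq:poisson},
\[
J(\theta)-J(\theta')=\sum_{s,a}\mu_\theta(s)\big(\pi_\theta(a|s)-\pi_{\theta'}(a|s)\big)\big(r+PV^{\theta'}\big)(s,a),
\]
and $\spn(r+PV^{\theta'})\le5\tau$. This proves the first claim. For the second, take a maximal $\zeta/G$-separated subset and compare volumes.
\end{proof}

\begin{lemma}[Standard inequalities]\label{lem:standard}
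Let $X_1,\dots,X_n$ be adapted to a filtration, let $\E_k$ denote expectation given the past before $X_k$, and let $x,\iota>0$.
\begin{enumerate}
\item[(a)] \citep{freedman1975} If $\E_kX_k=0$, $|X_k|\le b$ and $\E_kX_k^2\le v$, then
\[
\Prob\Big(\Big|\sum_kX_k\Big|\ge nx\Big)\le2\exp\Big(-\frac{nx^2}{2v+2bx/3}\Big).
\]
\item[(b)] (Azuma--Hoeffding) If each $X_k$ lies in a predictable interval of length $b$, then with probability at least $1-e^{-\iota}$, $\sum_{k\le j}(X_k-\E_kX_k)\le b\sqrt{n\iota/2}$ for all $j\le n$.
\item[(c)] (Ville) If $\E_ke^{X_k}\le1$, then with probability at least $1-e^{-\iota}$, $\sum_{k\le j}X_k\le\iota$ for all $j\le n$.
\item[(d)] (Exponential weights) If $\hat\ell_k\ge0$, $q_1$ is uniform on $\Theta$ and $q_{k+1}\propto q_ke^{-\eta\hat\ell_k}$, then for every $\theta$,
\[
\sum_{k\le n}\big(\ip{q_k}{\hat\ell_k}-\hat\ell_k(\theta)\big)\le\frac{\log|\Theta|}\eta+\frac\eta2\sum_{k\le n}\ip{q_k}{\hat\ell_k^2}.
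\]
\end{enumerate}
\end{lemma}

\end{document}
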